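\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\cP}{\mathcal P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\diag}{\operatorname{diag}}
\begin{document}

\begin{frontmatter}

\title{Realization of switched linear systems from Markov parameters under fast
switching: sharp first-visit and excitation conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the recovery of a multi-input/multi-output switched linear system
of known order $n$, together with its unknown switching sequence, from time-varying
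Markov parameters. Two results are proved. The first assumes that the discrete states
are minimal and that any two of them differ in $[D\;\,C]$ or in the kernel of
$[B\;\,A]$. If the first visit of each discrete state and the last segment last at
least $n+1$ samples, and the record has at least $2n+1$ samples, a one-pass algorithm
recovers the switching sequence and all discrete states in a common basis. The other
segments may have length one. Under small bounded noise the switching sequence remains
exact and the parameter error is linear in the noise level. This contains the main
theorem of Bencherki, T\"urkay, and Ak\c{c}ay and removes its stability, unimodality,
nonzero-pole, mixing, and minimum dwell time hypotheses. The number $n+1$ is optimal
in the worst case. The second result needs no long segment at all. With $m$ inputs and
$p$ outputs, almost every system is uniquely determined, among models of the same
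order with no more discrete states, if the switching sequence is persistently exciting
of order $\lceil n/\max(m,p)\rceil+1$ away from the ends of the record. This order is
optimal for three or more discrete states. The second result concerns identifiability
and does not come with an efficient algorithm.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A switched linear system (SLS) moves among finitely many linear submodels, called
discrete states, which share one continuous state. Along a fixed switching sequence it
is a linear time-varying (LTV) system, described externally by its doubly indexed
Markov parameters. These determine a state-space model only up to a time-varying
change of basis \cite{Shokoohi}. To realize an SLS one must remove this freedom and
locate the switches at the same time. The usual remedy is to assume that switching is
slow, so that time-invariant methods apply between the switches. We examine how much
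slowness is really needed.

\subsection{Related work}

The closest work is that of Bencherki, T\"urkay, and Ak\c{c}ay \cite{BTA}, whose
problem and noise model we adopt. Their main result \cite[Theorem~8.1]{BTA} recovers
an SLS of order $n$ as the noise tends to zero. The discrete states must be minimal
and stable, have no poles at zero, have distinct sums of eigenvalue moduli
(unimodality), and satisfy two sets of switch detectability conditions. Every segment
must have length at least $9n+2$. Under an additional mixing condition, segments of
length down to $2n+1$ are admitted.

With input-output data, local models are brought to a common basis in \cite{Verdult},
and deadbeat observers are used in \cite{BTAobs}. Dwell time is avoided in \cite{Bako}
by passing to a switched input-output model under an observability hypothesis. The
realization theory of \cite{PBS} starts from Markov parameters labeled by known
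switching words. The excitation conditions of \cite{PB} and the finite-sample bound of
\cite{Racz} also assume that the switching signal is observed. In our problem a single
switching sequence is available, and it is hidden.

We use several known tools. Hankel factorization and shift invariance go back to
\cite{HoKalman} and, for LTV systems, to \cite{Shokoohi}. Reading $C(k)$ and $D(k)$
from Markov parameters with a known controllability matrix is the idea of
Algorithm~3$'$ in \cite{BTA}. Proving global uniqueness at points with algebraically
independent coordinates is a method from rigidity theory and matrix completion
\cite{Connelly,JJT}.

\subsection{Motivation and contributions}

The hypotheses of \cite{BTA} exclude a fault lasting one sample, an unstable discrete
state, a pure delay, and every SLS in which only the state matrix switches. It is
natural to ask which restrictions belong to the problem and which to the method. We
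give three answers.

\begin{enumerate}
\item For minimal discrete states satisfying one separation condition, it suffices
that the first visit of each discrete state and the last segment have length $n+1$, in
a record of at least $2n+1$ samples (Theorem~\ref{main}). These hypotheses follow from
those of \cite[Theorem~8.1]{BTA}. Small noise produces no error in the switching
sequence and a proportional error in the matrices. If all segments have length at
least $n$, the constants are independent of the record length and the running time is
linear in it.
\item For almost every set of discrete states, dwell times can be replaced entirely by
a rank condition on the switching sequence (Theorems~\ref{generic} and
\ref{genericnoise}). With three or more discrete states, this condition can hold for
sequences that switch at every instant. Here we prove uniqueness and robustness for a
known number of discrete states, but give no efficient algorithm.
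\item The length $n+1$ cannot be reduced in the worst case, the first visit cannot be
replaced by an arbitrary visit, and the separation condition cannot be dropped. With
three or more discrete states, the order in the rank condition cannot be reduced
(Theorem~\ref{sharp}).
\end{enumerate}

\subsection{Organization of the paper}

Section~\ref{secprob} states the problem. Section~\ref{secltv} factorizes the data
under fast switching. Sections~\ref{secstate} and \ref{secswitch} show how to estimate
a new discrete state and how to recognize an old one. Section~\ref{secmain} combines
these steps and analyzes complexity and robustness. Section~\ref{secpe} treats
persistently exciting switching, and Section~\ref{secsharp} proves sharpness.
Section~\ref{secex} gives an example and Section~\ref{secconc} concludes.

\section{Problem formulation}\label{secprob}

Consider the multi-input/multi-output (MIMO) system
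\begin{equation}\label{sls}
x(k+1)=A(k)x(k)+B(k)u(k),\qquad y(k)=C(k)x(k)+D(k)u(k),
\end{equation}
with $1\le k\le N$, $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$, and
$y(k)\in\mathbb R^p$. The order $n$ is known. The quadruple at time $k$ is
$\cP_{\varphi(k)}$, where $\cP_j=(A_j,B_j,C_j,D_j)$ are the discrete states and the
switching sequence $\varphi$ maps $[1,N]$ onto $\mathbb S=\{1,\dots,\sigma\}$. All
time intervals consist of integers. A \emph{segment} is a maximal interval on which
$\varphi$ is constant, and its length is its number of points. The \emph{first visit}
of $j$ is the first segment on which $\varphi=j$. We write
\[
F_j=[D_j\;\;C_j],\qquad G_j=[B_j\;\;A_j],\qquad
M_j=\begin{bmatrix}F_j\\ G_j\end{bmatrix},
\]
and $F(k),G(k),M(k)$ for the matrices active at time $k$. The spectral norm, the
Moore--Penrose inverse, and the $n$th largest singular value of $X$ are denoted by
$\|X\|$, $X^\dag$, and $s_n(X)$.

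Let $\Phi(k,\ell)=A(k-1)\cdots A(\ell)$ for $k>\ell$ and $\Phi(k,k)=I_n$. The Markov
parameters are
\[
h(k,k)=D(k),\qquad h(k,\ell)=C(k)\Phi(k,\ell+1)B(\ell)\quad(\ell<k).
\]
For nonsingular matrices $T(k)$, they are unchanged by the substitution
\begin{equation}\label{lyap}
M(k)\;\longmapsto\;\diag\big(I_p,T(k+1)\big)\,M(k)\,\diag\big(I_m,T^{-1}(k)\big).
\end{equation}
For a constant $T$ we write $T\cdot\cP_j=(TA_jT^{-1},TB_j,C_jT^{-1},D_j)$, and
$T\cdot M_j$ for the corresponding matrix. Two SLSs are \emph{equivalent} if, after
relabeling, they have the same switching sequence and $\cP_j'=T\cdot\cP_j$ for all $j$
with a single $T$. Recovery up to equivalence therefore includes the recovery of a
common basis.

\begin{problem}
Determine the SLS \eqref{sls} up to equivalence from data satisfying
\begin{equation}\label{noise}
\|\tilde h(k,\ell)-h(k,\ell)\|\le\varepsilon,\qquad 1\le\ell\le k\le N,
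\end{equation}
exactly if $\varepsilon=0$ and approximately if $\varepsilon$ is small.
\end{problem}

\section{LTV factorization of the Markov parameters}\label{secltv}

We begin with a condition on the discrete states and one on the switching sequence.

\begin{assumption}\label{asmin}
An integer $\nu\le n$ is known such that, for all $j\in\mathbb S$, the matrices
\[
R_j=[B_j\;\;A_jB_j\;\cdots\;A_j^{\nu-1}B_j],\qquad
O_j=[C_j^T\;\;(C_jA_j)^T\;\cdots\;(C_jA_j^{\nu-1})^T]^T
\]
have rank $n$.
\end{assumption}

With $\nu=n$ this says only that each discrete state is minimal. For MIMO systems a
smaller $\nu$ is often available.

\begin{assumption}\label{asdwell}
The first visit of each discrete state and the last segment have length at least
$\nu+1$, and $N\ge2\nu+1$.
\end{assumption}

Fix a window length $r\ge\nu+1$ and define
\[
\cR(k)=[B(k-1)\;\;\Phi(k,k-1)B(k-2)\;\cdots],\qquad
\cO(k)=\begin{bmatrix}C(k)\\ C(k+1)\Phi(k+1,k)\\ \vdots\end{bmatrix},
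\]
with $\min(r,k-1)$ block columns and $\min(r,N-k+1)$ block rows, respectively. We call
$r$ \emph{admissible} if $\cR(k)$ has rank $n$ for $\nu+1\le k\le N$ and $\cO(k)$ has
rank $n$ for $1\le k\le N-\nu+1$. The second claim below is essentially
\cite[Lemma~3.1]{BTA}. The first is what permits fast switching.

\begin{lemma}\label{lemrank}
Under Assumptions~\ref{asmin} and \ref{asdwell}, $r=N$ is admissible. If in addition
all segments have length at least $\nu$, then $r=2\nu$ is admissible.
\end{lemma}

\begin{proof}
The range of $G_j$ contains that of $R_j$, so $G_j$ has full row rank. Hence the map
\[
X\mapsto[B(i)\;\;A(i)X]=G(i)\diag(I_m,X)
\]
preserves full row rank. Let $k\ge\nu+1$, and suppose that $\varphi=j$ on an interval
$[a,a+\nu-1]\subset[k-r,k-1]$. Applying these maps to $R_j$ for $i=a+\nu,\dots,k-1$
gives the first $k-a$ block columns of $\cR(k)$. Thus $\cR(k)$ has rank $n$.

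If $r=N$, take $a=1$. Now let $r=2\nu$, with all segments of length at least $\nu$. If
the segment containing $k-1$ has at least $\nu$ points before $k$, take $a=k-\nu$.
Otherwise use the last $\nu$ points of the preceding segment. The claims for $\cO(k)$
follow by transposition and time reversal, with the last segment in place of the
first.
\end{proof}

From now on $r$ is admissible. Let $Z(k)$ be the block matrix with entries
$h(k+s,k-t)$, where $0\le s\le\min(r,N-k)$ and $0\le t\le\min(r,k-1)$. By the
definition of $h$,
\[
Z(k)=\diag\big(I_p,\cO(k+1)\big)\,M(k)\,\diag\big(I_m,\cR(k)\big).
\]
Therefore, for $\nu+2\le k\le N-\nu$,
\begin{equation}\label{Y}
Y(k)=\begin{bmatrix}Y_0(k)\\ Y_1(k)\end{bmatrix}
:=Z(k)\diag\big(I_m,\cR^\dag(k)\big)
=\begin{bmatrix}F(k)\\ \cO(k+1)G(k)\end{bmatrix},
\end{equation}
and $\cO(k+1)$ has full column rank. The matrix $\cR(k)$ involves only instants before
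$k$. Hence $Y(k)$ can be computed from the data once the past has been realized, and
it is expressed in the basis used for the past.

\section{Discrete state estimation}\label{secstate}

Label the discrete states in order of first appearance. The first one fixes the basis.
Consider the Hankel matrix
\[
\cH=\cO(\nu+2)\cR(\nu+2),\qquad \cR(\nu+2)=[B_1\;\;A_1B_1\;\cdots\;A_1^\nu B_1].
\]
Its $(s,t)$ block is $h(\nu+2+s,\nu+1-t)$, with $s,t$ counted from zero. Both factors
have rank $n$ because $N\ge2\nu+1$. Let $U$ contain the $n$ leading left singular
vectors of $\cH$ and put $\Gamma=U^T\cH$. Let $\Gamma_0$, $\Gamma_-$, and $\Gamma_+$
be its first block column, its first $\nu$ block columns, and its last $\nu$ block
columns. Set
\begin{equation}\label{first}
\begin{aligned}
\hat A_1&=\Gamma_+\Gamma_-^\dag, &\hat B_1&=\Gamma_0,\\
\hat C_1&=[h(\nu+1,\nu)\;\cdots\;h(\nu+1,1)]\,\Gamma_-^\dag,\qquad &\hat D_1&=h(1,1).
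\end{aligned}
\end{equation}
The matrix $T=U^T\cO(\nu+2)$ is nonsingular. We have $\Gamma_-=TR_1$ and
$\Gamma_+=TA_1R_1$, and the bracket in \eqref{first} equals $C_1R_1$. Thus
$\hat\cP_1=T\cdot\cP_1$. Transforming all true discrete states by $T$, we may assume
that $\hat\cP_1=\cP_1$.

Suppose next that the first visit of $j>1$ starts at $k$. Then $\nu+2\le k\le N-\nu$
and $\varphi=j$ on $[k,k+\nu]$. By \eqref{Y}, the first $\nu+1$ block rows of $Y(k)$
are
\[
\begin{bmatrix}
D_j&C_j\\ C_jB_j&C_jA_j\\ \vdots&\vdots\\ C_jA_j^{\nu-1}B_j&C_jA_j^{\nu}
\end{bmatrix}.
\]
Let $\Omega(k)$ consist of the first $\nu$ block rows and the last $n$ columns of
$Y(k)$. Let $\Psi(k)$ consist of its block rows $2,\dots,\nu+1$. Then $\Omega(k)=O_j$
and $\Psi(k)=O_jG_j$, so
\begin{equation}\label{new}
F_j=Y_0(k),\qquad G_j=\Omega^\dag(k)\Psi(k).
\end{equation}
This gives $\cP_j$ directly in the common basis. No state matrix is inverted.

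\section{Switch detection from Markov parameters}\label{secswitch}

It remains to decide whether the discrete state active at time $k$ has been seen
before. The factor $\cO(k+1)$ in \eqref{Y} depends on the unknown future. It is
injective, however, so $\ker Y_1(k)=\ker G(k)$ whatever that future is. This suggests
the following condition, which is invariant under a common change of basis.

\begin{assumption}\label{assep}
If $i\ne j$, then $F_i\ne F_j$ or $\ker G_i\ne\ker G_j$.
\end{assumption}

Let $\Pi_j=I-G_j^\dag G_j$ be the orthogonal projector onto $\ker G_j$. Then
$\|G_i\Pi_j\|=\min_X\|G_i-XG_j\|$, and Assumption~\ref{assep} states that
\begin{equation}\label{gamma}
\gamma=\min_{i\ne j}\Big(\|F_i-F_j\|+\min_X\|G_i-XG_j\|\Big)>0.
\end{equation}
We put $\gamma=1$ if $\sigma=1$. Define the residuals
\begin{equation}\label{rho}
\rho_j(k)=\|Y_0(k)-F_j\|+\|Y_1(k)\Pi_j\|.
\end{equation}

\begin{lemma}\label{lemtest}
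Let Assumptions~\ref{asmin}, \ref{asdwell}, and \ref{assep} hold, and let
$\nu+2\le k\le N-\nu$. Then $\rho_{\varphi(k)}(k)=0$, and
\[
\rho_j(k)\ge\frac{\gamma}{\max\{1,\|\cO^\dag(k+1)\|\}}\qquad\text{for } j\ne\varphi(k).
\]
\end{lemma}

\begin{proof}
With $i=\varphi(k)$, \eqref{Y} gives
$\rho_j(k)=\|F_i-F_j\|+\|\cO(k+1)G_i\Pi_j\|$. This is zero for $j=i$. For $j\ne i$,
use $\|G_i\Pi_j\|\le\|\cO^\dag(k+1)\|\,\|\cO(k+1)G_i\Pi_j\|$ and \eqref{gamma}.
\end{proof}

\section{From Markov parameter estimates to the SLS model}\label{secmain}

Algorithm~1 in the Appendix joins these steps. It computes $\hat\cP_1$ from
\eqref{first} and assigns the label $1$ to $[1,\nu+1]$. For $k=\nu+2,\dots,N-\nu$, it
builds $\cR(k)$ from the labels and discrete states found so far, and evaluates
\eqref{Y} and \eqref{rho}. If a residual is at most a threshold $\tau$, its label is
assigned to $k$. Otherwise a new discrete state is created by \eqref{new}. The label
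at $N-\nu$ is finally extended to $N$, which is correct because $[N-\nu,N]$ lies in
the last segment. Induction on $k$, using Section~\ref{secstate} and
Lemma~\ref{lemtest}, gives the following.

\begin{theorem}\label{exact}
Let Assumptions~\ref{asmin}, \ref{asdwell}, and \ref{assep} hold and let $r$ be
admissible, for example $r=N$. With noiseless data and $\tau=0$, Algorithm~1 returns
an SLS equivalent to \eqref{sls}. In particular, it finds $\sigma$, and it finds
$\varphi$ on all of $[1,N]$.
\end{theorem}

\subsection{Time complexity of Algorithm~1}

Regard $m$ and $p$ as fixed. At each instant, updating $\cR(k)$ and computing its
pseudo-inverse costs $O(rn^2)$ operations. Forming $Y(k)$ costs $O(r^2n)$, and the
residuals cost $O(\sigma rn^2)$. Formulas \eqref{first} and \eqref{new} cost no more
than one such step. The total is $O(N(r^2n+\sigma rn^2))$, which is polynomial even
for $r=N$. If all segments have length at least $\nu$, the choice $r=2\nu$ gives
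$O(\sigma n^3N)$ and uses only lags up to $4\nu$.

\subsection{Robustness of Algorithm~1}

Let $\kappa\ge1$ bound the norms of $M_j$, $G_j^\dag$, and $O_j^\dag$ for all $j$. Let
it also bound the norms of $\cR(k)$, $\cO(k)$, and their pseudo-inverses on the ranges
of $k$ in the definition of admissibility. Our first main result is the following.

\begin{theorem}\label{main}
Let Assumptions~\ref{asmin}, \ref{asdwell}, and \ref{assep} hold and let $r$ be
admissible, for example $r=N$. There is a constant $K$, depending only on $\kappa$,
$r$, and $\sigma$, with the following property. If the data satisfy \eqref{noise} and
\begin{equation}\label{tau}
K\varepsilon\le\tau<\min\{1,\gamma\}/K,
\end{equation}
then Algorithm~1 returns $\sigma$ and $\varphi$ exactly, and
\[
\|\hat M_j-T\cdot M_j\|\le K\varepsilon,\qquad j\in\mathbb S,
\]
for a single matrix $T$ with $\|T\|\le\kappa$ and $\|T^{-1}\|\le2\kappa^3$. If all
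segments have length at least $\nu$ and $r=2\nu$, then $K$ can be chosen independently
of $N$ and $\varphi$.
\end{theorem}

\begin{proof}
We use a standard bound \cite{Wedin}. If $X$ has full rank, $\|X^\dag\|\le\alpha$, and
$\|E\|\le1/(2\alpha)$, then $X+E$ has full rank and
\begin{equation}\label{wedin}
\|(X+E)^\dag-X^\dag\|\le4\alpha^2\|E\|.
\end{equation}
The noisy matrices $\tilde\cH$ and $\tilde Z(k)$ have at most $r+1$ block rows and
columns. Their errors are therefore at most $(r+1)\varepsilon$.

\emph{Step 1: the basis.} Suppose $(r+1)\varepsilon\le\kappa^{-2}/4$. Compute $U$ and
$\Gamma$ from $\tilde\cH$, and put $T=U^T\cO(\nu+2)$. Then $\|T\|\le\kappa$ and
\begin{equation}\label{Gam}
\|\Gamma-T\cR(\nu+2)\|\le(r+1)\varepsilon.
\end{equation}
Since $s_n(\cH)\ge\kappa^{-2}$, we have
$s_n(\Gamma)=s_n(\tilde\cH)\ge3\kappa^{-2}/4$. Hence
$s_n(T\cR(\nu+2))\ge\kappa^{-2}/2$, and so $s_n(T)\ge\kappa^{-3}/2$.

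Transform all true discrete states by $T$. The Markov parameters do not change. The
bound $\kappa$ may be replaced by $2\kappa^5$, and the separation \eqref{gamma} is
still at least $\gamma/(2\kappa^4)$. We work in this basis. By \eqref{first},
\eqref{wedin}, and \eqref{Gam}, there is $c=c(\kappa,r)\ge4(r+1)\kappa^2$ such that
\[
\|\hat M_1-M_1\|\le c\varepsilon\qquad\text{if }\varepsilon\le1/c.
\]
We also take $c\ge4\kappa^9$. Lemma~\ref{lemtest} then gives $\rho_j(k)\ge\gamma/c$
for $j\ne\varphi(k)$.

\emph{Step 2: one instant.} Suppose that all labels before $k$ are correct and that
all stored discrete states have error at most $\eta$, where $\varepsilon\le\eta\le1$.
In this step the constants in $O(\eta)$, and the required smallness of $\eta$, depend
only on $\kappa$ and $r$.

Each block of $\hat\cR(k)$ is a product of at most $r$ stored matrices, so
$\hat\cR(k)-\cR(k)=O(\eta)$. By \eqref{wedin}, $\hat\cR^\dag(k)$ and the stored
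$\hat G_j^\dag$ have errors $O(\eta)$. The same follows for $\hat Y(k)$, $\hat\Pi_j$,
and $\hat\rho_j(k)$. If a first visit starts at $k$, then
$\hat\Omega(k)=O_{\varphi(k)}+O(\eta)$, and \eqref{wedin} shows that \eqref{new} has
error $O(\eta)$.

Enlarge $c=c(\kappa,r)$ accordingly. Then, whenever $\eta\le1/c$, all computed
residuals have error at most $c\eta$, and so does the estimate \eqref{new} at the
start of a first visit.

\emph{Step 3: induction.} Put $K=2c^{\sigma+1}$. We claim that all labels are correct
and that, while $s$ discrete states are stored, their errors are at most
$\eta=c^s\varepsilon$. By \eqref{tau}, $\eta\le1/c$ and $c\eta\le\tau/2$ for all
$s\le\sigma$. Step~1 starts the induction.

At time $k$, each stored $j\ne\varphi(k)$ satisfies
$\hat\rho_j(k)\ge\gamma/c-\tau/2>\tau$, because $\gamma/c\ge2\gamma/K>2\tau$. If
$\varphi(k)$ is stored, its residual is at most $\tau/2$. It is then selected, and no
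estimate changes. If it is not stored, a first visit starts at $k$. A new discrete
state is then created, with error at most $c^{s+1}\varepsilon$. This proves the claim
and the error bound.

Finally, let all segments have length at least $\nu$ and let $r=2\nu$. The full-rank
matrices in the definition of $\kappa$ then belong to a finite list determined by $\nu$
and $\cP_1,\dots,\cP_\sigma$. Thus one $\kappa$ serves for all $N$ and $\varphi$.
\end{proof}

The threshold $\tau=\sqrt\varepsilon$ satisfies \eqref{tau} for all small
$\varepsilon$, so consistency requires no knowledge of $\kappa$, $\gamma$, or
$\sigma$.

Theorem~\ref{main} contains the recovery guarantees in both parts of
\cite[Theorem~8.1]{BTA}. Take $\nu=n$ and $r=2n$. The discrete states in \cite{BTA}
are minimal, which gives Assumption~\ref{asmin}. All segments there have length at
least $2n+1$, which gives Assumption~\ref{asdwell} and the admissibility of $r$. The
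first half of \cite[Assumption~6.1]{BTA} says that the $F_j$ are distinct, which gives
Assumption~\ref{assep}. The remaining hypotheses of that theorem are not needed.

\section{Realization under persistently exciting switching}\label{secpe}

We now drop Assumption~\ref{asdwell} and allow sequences with no long segment. In this
section $\sigma\ge2$, and $\cR(k)$ and $\cO(k)$ are formed with $r=N$.

\begin{definition}
The sequence $\varphi$ is persistently exciting (PE) of order $q$ on an interval $\cI$
if the following holds. Whenever $f_0,\dots,f_{q-1}:\mathbb S\to\mathbb R$ satisfy
\begin{equation}\label{pe}
\sum_{i=0}^{q-1}f_i(\varphi(k+i))=0\qquad\text{for all } k \text{ with }
[k,k+q-1]\subset\cI,
\end{equation}
each $f_i$ is constant.
\end{definition}

Replacing the zero in \eqref{pe} by any constant gives the same notion, since the
constant can be absorbed in $f_0$. The definition is the usual Hankel rank condition
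\cite{Willems}, adapted to the unit vectors $e_{\varphi(k)}\in\mathbb R^\sigma$. It
says that their Hankel matrix with $q$ block rows has the largest possible rank,
$q(\sigma-1)+1$.

\begin{lemma}\label{lempe}
\begin{enumerate}
\item[(a)] If each discrete state is active at $q$ consecutive instants of $\cI$, then
$\varphi$ is PE of order $q$ on $\cI$.
\item[(b)] For $\sigma\ge3$ and every $q$, some sequence that switches at every
instant is PE of order $q$.
\item[(c)] For independent uniformly distributed labels, the expected length needed to
become PE of order $q$ is at most $\sigma^2q^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use induction on $q$, the case $q=1$ being clear. Assume \eqref{pe}. The
constant windows give $\sum_if_i=0$ on $\mathbb S$. Put $g_i=f_0+\dots+f_i$ and
$\psi(k)=\sum_{i=0}^{q-2}g_i(\varphi(k+i))$. The left side of \eqref{pe} equals
$\psi(k)-\psi(k+1)$, so $\psi$ is constant. By induction the $g_i$ are constant, and
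hence so are the $f_i$.

(b) Concatenate all words of length $q$ without equal adjacent letters, inserting a
letter between two words where needed. Given a position $i$ and letters $a\ne b$,
choose a third letter $c$. Take the word alternating between $a$ and $c$ with $a$ in
position $i$, and the word obtained by changing this $a$ to $b$. Both occur, so
\eqref{pe} gives $f_i(a)=f_i(b)$.

(c) Reveal disjoint windows of length $q$ one at a time. Suppose those seen so far
satisfy a relation \eqref{pe} with some $f_i$ nonconstant. Conditioning on the other
letters shows that the next window violates it with probability at least $1/\sigma$.
The rank of the corresponding Hankel columns then increases. This can happen at most
$\sigma q$ times, so the expected number of windows is at most $\sigma^2q$.
\end{proof}

Call the discrete states \emph{generic} if the entries of all $A_j,B_j,C_j$ are
algebraically independent over $\mathbb Q$. This excludes a set of Lebesgue measure
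zero that does not depend on $\varphi$ or $N$. The $D_j$ are arbitrary and may all be
zero. Put
\[
\mu=\Big\lceil\frac n{\max(m,p)}\Big\rceil,\qquad \cI=[n+1,N-n],\qquad
\cJ=[n+1,N-n+1].
\]

\begin{assumption}\label{aspe}
The discrete states are generic, and $\varphi$ is PE of order $\mu+1$ on $\cI$.
\end{assumption}

Every $j$ then occurs in $\cI$, since otherwise its indicator function would give a
nonconstant solution of \eqref{pe}.

In the proofs we may assume $m\ge p$. Indeed, the SLS with discrete states
$(A_j^T,C_j^T,B_j^T,D_j^T)$ and switching sequence $\varphi(N+1-k)$ has Markov
parameters $h^T(N+1-\ell,N+1-k)$. Passing to it preserves Assumption~\ref{aspe} and
equivalence. We can thus write $n=n_1+\dots+n_m$ with integers $0\le n_c\le\mu$.

Let $b_c(k)$ be column $c$ of $B(k)$, and let
$\cK=\{k:[k-\mu-1,k-1]\subset\cI\}$. This is a nonempty subset of $\cJ$. For
$k\in\cK$, define $Q(k)\in\mathbb R^{n\times n}$ and $W(k)\in\mathbb R^{n\times m}$ by
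listing their columns:
\[
Q(k)=\big[\Phi(k,k-s)b_c(k-s-1)\big]_{1\le c\le m,\;0\le s<n_c},\qquad
W(k)=\big[\Phi(k,k-n_c)b_c(k-n_c-1)\big]_{1\le c\le m}.
\]
Both consist of columns of $\cR(k)$. Put $X(k)=Q^{-1}(k)W(k)$. Its entries are
rational functions, with rational coefficients, of the $A_j$ and $B_j$ alone. They do
not change when $\cR(k)$ is multiplied on the left by a nonsingular matrix. The next
lemma shows that they carry all degrees of freedom of the pairs $(A_j,B_j)$ except the
$n^2$ of a common change of basis.

\begin{lemma}\label{lemjac}
Let Assumption~\ref{aspe} hold and put $d=\sigma(n^2+nm)-n^2$. At the true parameters,
every $Q(k)$ is nonsingular and the Jacobian of
$(A_j,B_j)_{j\in\mathbb S}\mapsto(X(k))_{k\in\cK}$ has rank at least $d$. Moreover,
some $d$ entries of the matrices $X(k)$ are algebraically independent over $\mathbb Q$.
\end{lemma}

\begin{proof}
We compute the Jacobian at a special point. Index the standard basis of $\mathbb R^n$
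as $z_{c,s}$, $0\le s<n_c$, in the order of the columns of $Q(k)$. Let $P$ be the
permutation matrix with $Pz_{c,s}=z_{c,s+1}$, where $s+1$ is taken modulo $n_c$. For
all $j$, set $A_j=P$, and let column $c$ of $B_j$ be $z_{c,0}$, or zero if $n_c=0$. At
this point $Q(k)=I_n$ and $X(k)=B_1$.

A variation of the parameters gives $\delta X(k)=\delta W(k)-\delta Q(k)X(k)$. If
$n_c=0$, column $c$ of $\delta X(k)$ is $\delta b_c(k-1)$. Otherwise it is
\begin{equation}\label{lin}
\sum_{i=1}^{n_c}P^{i-1}\,\delta A(k-i)\,z_{c,n_c-i}
+P^{n_c}\,\delta b_c(k-n_c-1)-\delta b_c(k-1).
\end{equation}
Suppose $\delta X(k)=0$ for all $k\in\cK$. Each entry is a relation of the form
\eqref{pe} with $q=\mu+1$. The contribution of each lag is therefore independent of
the label at that lag. Lag $n_c+1$ shows that column $c$ of $\delta B_j$ does not
depend on $j$. Lags $1,\dots,n_c$ then show that $\delta A_jz_{c,s}$ does not depend
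on $j$. Hence the kernel of the Jacobian lies in the space of variations
$(\delta A,\delta B)$ common to all $j$, which has dimension $n^2+nm$.

On this space $\delta X(k)$ is independent of $k$, and it can have arbitrary columns
$x_1,\dots,x_m$. To see this, put $\delta Az_{c,n_c-1}=x_c$ and $\delta b_c=0$ when
$n_c\ge1$, put $\delta b_c=x_c$ when $n_c=0$, and let $\delta A$ vanish on the other
basis vectors. The kernel thus has dimension $n^2$, and the rank is $d$.

It follows that $\det Q(k)$ and some $d\times d$ minor of the Jacobian are nonzero
rational functions over $\mathbb Q$. They do not vanish at a generic point. By the
Jacobian criterion, the $d$ entries belonging to this minor are algebraically
independent rational functions. Their values at a generic point are therefore
algebraically independent.
\end{proof}

We can now prove the second main result. The competing model in it need not be generic
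or minimal, and its switching sequence is unrestricted.

\begin{theorem}\label{generic}
Let Assumption~\ref{aspe} hold. Every SLS of order $n$ with at most $\sigma$ discrete
states and the same Markov parameters as \eqref{sls} is equivalent to \eqref{sls}.
\end{theorem}

\begin{proof}
Primes refer to the second SLS. If it has fewer than $\sigma$ discrete states, add
unused ones.

\emph{Step 1: a time-varying change of basis.} The matrix $\cR(k)$ has rank $n$ for
$k\ge n+1$, and $\cO(k)$ has rank $n$ for $k\le N-n+1$. Indeed, this is true when all
discrete states equal one minimal quadruple. Suitable minors are therefore nonzero
polynomials, and they do not vanish at a generic point. Likewise, each $A_j$ is
nonsingular.

For $k\in\cJ$, the identity $\cO(k)\cR(k)=\cO'(k)\cR'(k)$ gives two factorizations of
a matrix of rank $n$ through $\mathbb R^n$. Hence there is a nonsingular $T(k)$ with
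$\cR'(k)=T(k)\cR(k)$ and $\cO'(k)=\cO(k)T^{-1}(k)$. Using
$\cR(k+1)=[B(k)\;\;A(k)\cR(k)]$, we obtain
\begin{align}
C'(k)&=C(k)T^{-1}(k), && k\in\cJ,\label{gC}\\
A'(k)T(k)&=T(k+1)A(k),\quad B'(k)=T(k+1)B(k), && k\in\cI.\label{gA}
\end{align}
For $k\in\cK$, the matrix $Q'(k)=T(k)Q(k)$ is nonsingular and $X'(k)=X(k)$. Fix
$k_0\in\cK$. After a constant change of basis in the second SLS, we may assume that
$Q'(k_0)=I_n$.

\emph{Step 2: the change of basis is algebraic over the $A_j$ and $B_j$.} Let
$\mathbb F$, $\mathbb F'$, and $\mathbb F_0$ be the fields generated over $\mathbb Q$
by the entries of all $(A_j,B_j)$, of all $(A_j',B_j')$, and of all $X(k)$,
respectively. Then $\mathbb F_0\subset\mathbb F\cap\mathbb F'$. By Lemma~\ref{lemjac},
$\mathbb F_0$ has transcendence degree at least $d$.

We claim that $\mathbb F'$ has transcendence degree at most $d$. Let $\Xi$ be an
$n\times n$ matrix whose entries are algebraically independent over $\mathbb F'$.
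Consider the field generated by the $d+n^2$ entries of the matrices $\Xi A_j'\Xi^{-1}$
and $\Xi B_j'$. It contains the entries of $\Xi Q'(k_0)=\Xi$, and hence also contains
$\mathbb F'$. Its transcendence degree is at most $d+n^2$ and exceeds that of
$\mathbb F'$ by $n^2$. This proves the claim.

Consequently $\mathbb F'$ is algebraic over $\mathbb F_0$. The entries of
\[
T(k)=\cR'(k)\cR^T(k)\big(\cR(k)\cR^T(k)\big)^{-1}
\]
therefore lie in the algebraic closure $\overline{\mathbb F}$ of $\mathbb F$.

\emph{Step 3: the switching sequences agree on $\cJ$.} By genericity, the entries of
$C_1,\dots,C_\sigma$ are algebraically independent over $\mathbb F$. They are
therefore linearly independent over $\overline{\mathbb F}$. Let $k,\ell\in\cJ$ satisfy
$\varphi'(k)=\varphi'(\ell)$. By \eqref{gC},
\[
C_{\varphi(k)}\,T^{-1}(k)T(\ell)=C_{\varphi(\ell)}.
\]
These are linear relations with coefficients in $\overline{\mathbb F}$, so they must
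be trivial. This forces $\varphi(k)=\varphi(\ell)$ and $T(k)=T(\ell)$.

Thus $\varphi$ is a function of $\varphi'$ on $\cJ$. There $\varphi$ takes $\sigma$
values and $\varphi'$ takes at most $\sigma$. After relabeling, $\varphi'=\varphi$ on
$\cJ$, and $T(k)=T_{\varphi(k)}$ for some matrices $T_1,\dots,T_\sigma$.

\emph{Step 4: the change of basis is constant.} By \eqref{gA},
\[
T_{\varphi(k+1)}-A'_{\varphi(k)}T_{\varphi(k)}A^{-1}_{\varphi(k)}=0,\qquad k\in\cI.
\]
Each entry is a relation \eqref{pe} with $f_i=0$ for $i\ge2$. Hence $T_j$ does not
depend on $j$. After another constant change of basis, $T(k)=I_n$ on $\cJ$. Every $j$
occurs in $\cI$, so \eqref{gC}, \eqref{gA}, and $h(k,k)=D(k)$ give $\cP_j'=\cP_j$ for
all $j$.

\emph{Step 5: the ends of the record.} At $k=N-n+1$ we have $\cR'(k)=\cR(k)$ and
$\varphi'(k)=\varphi(k)$. If these equalities hold at some $k\in[N-n+1,N-1]$, then
$\cR'(k+1)=\cR(k+1)$. The Markov parameters forming $C(k+1)\cR(k+1)$ then give
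$C_{\varphi'(k+1)}=C_{\varphi(k+1)}$. The $C_j$ are distinct, so
$\varphi'(k+1)=\varphi(k+1)$. This extends the equality of the labels up to $N$. The
same argument runs backward from $n+1$, using $\cO(k+1)B(k)$ and the fact that the
$B_j$ are distinct.
\end{proof}

By Lemma~\ref{lempe}(a), generic discrete states need only one visit of length $\mu+1$
each, anywhere in $\cI$. By Lemma~\ref{lempe}(b), for $\sigma\ge3$ they can be
identified even when no segment is longer than one sample.

\subsection{Robustness under persistently exciting switching}

Fix $\beta\ge\max_j\|M_j\|$. Call an SLS of order $n$ \emph{feasible} if it has at
most $\sigma$ discrete states, all with $\|M_j'\|\le\beta$, and its Markov parameters
are within $\varepsilon$ of the data \eqref{noise}. The true system is feasible.

\begin{theorem}\label{genericnoise}
Let Assumption~\ref{aspe} hold. There are $\varepsilon_0,K>0$, depending on the true
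SLS (including $\varphi$ and $N$) and on $\beta$, such that the following holds for
$\varepsilon\le\varepsilon_0$. After relabeling, every feasible model has switching
sequence $\varphi$ and satisfies $\|T\cdot M_j'-M_j\|\le K\varepsilon$ for all $j$,
with a single $T$.
\end{theorem}

\begin{proof}
Let $\theta=(M_1,\dots,M_\sigma)$. Among the models with switching sequence $\varphi$,
let $\mathcal S$ be the set of those with $Q'(k_0)=Q(k_0)$. The variation
\begin{equation}\label{orbit}
\delta A_j=EA_j-A_jE,\qquad\delta B_j=EB_j
\end{equation}
changes $Q(k_0)$ by $EQ(k_0)$. The constraint defining $\mathcal S$ thus has a
surjective differential, and $\mathcal S$ is a smooth manifold near $\theta$.

Take a tangent vector to $\mathcal S$ at $\theta$ with $\delta h=0$. Near $\theta$,
\[
X(k)=\big(\cO(k)Q(k)\big)^\dag\big(\cO(k)W(k)\big)
\]
is a smooth function of the Markov parameters, so $\delta X(k)=0$. By
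Lemma~\ref{lemjac}, the kernel of the Jacobian has dimension at most $n^2$. It
therefore consists of the variations \eqref{orbit}. Since $\delta Q(k_0)=0$, we get
$E=0$. Then $\delta C(k)\cR(k)=0$ and $\delta D(k)=0$ on $\cI$, so the tangent vector
is zero. The map from $\mathcal S$ to the Markov parameters is thus an immersion at
$\theta$. For some $K_0$ and all models in $\mathcal S$ near $\theta$,
\begin{equation}\label{lip}
\max_j\|M_j'-M_j\|\le K_0\max_{k,\ell}\|h'(k,\ell)-h(k,\ell)\|.
\end{equation}

If the theorem fails, there are feasible models with $\varepsilon_i\to0$ that violate
it for $K=i$. Along a subsequence they share one switching sequence and their matrices
converge. The limit has Markov parameters $h$. By Theorem~\ref{generic}, after
relabeling, that sequence is $\varphi$ and the limit is similar to $\theta$. Transform
each model by $Q(k_0)Q'(k_0)^{-1}$, which is defined for large $i$. The resulting
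models lie in $\mathcal S$ and converge to $\theta$. By \eqref{lip}, their errors are
at most $2K_0\varepsilon_i$, a contradiction.
\end{proof}

\section{Sharpness of the conditions}\label{secsharp}

The following lemma shows that a change in the dynamics of a short segment can be
hidden in a change of basis for the rest of the record.

\begin{lemma}\label{lemdef}
Let $(A,B,C,D)$ be active on $[a,a+L-1]$, with $A$ nonsingular. Let
$v,w\in\mathbb R^n$ satisfy
\begin{equation}\label{vw}
CA^sv=0,\qquad w^TA^{-s-2}B=0,\qquad0\le s\le L-2.
\end{equation}
Suppose $A_t=A+tvw^T$ is nonsingular, and put
\[
\cP^t=(A_t,\;A_tA^{-1}B,\;C,\;D),\qquad V_t=A_t^LA^{-L}.
\]
The Markov parameters do not change if $\cP^t$ is used on $[a,a+L-1]$ and every later
quadruple is transformed by $V_t$.
\end{lemma}

\begin{proof}
Induction and \eqref{vw} give
\begin{equation}\label{same}
CA_t^s=CA^s,\qquad A_t^{s+1}A^{-s-1}B=A_tA^{-1}B,\qquad0\le s\le L-1.
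\end{equation}
Apply \eqref{lyap} with $T(k)=I_n$ for $k\le a$, $T(a+s)=A_t^sA^{-s}$ for
$0\le s\le L$, and $T(k)=V_t$ for $k\ge a+L$. On $[a,a+L-1]$ the state matrix becomes
$A_t$. By \eqref{same}, the input and output matrices become $A_tA^{-1}B$ and $C$.
\end{proof}

\begin{theorem}\label{sharp}
Let $n,m,p$ be arbitrary and $\nu=n$. In each of (a)--(c) there are two SLSs that
satisfy Assumptions~\ref{asmin} and \ref{assep}, have the same Markov parameters and
the same $\sigma$, and have the stated properties.
\begin{enumerate}
\item[(a)] They share a switching sequence in which one first visit has length $n$ and
all other segments are arbitrarily long. Their state matrices on that visit have
different characteristic polynomials. Any $\sigma\ge3$ is possible.
\item[(b)] Every discrete state has an arbitrarily long visit, the first and last
segments are arbitrarily long, and all segments have length at least $n$. The
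switching instants differ.
\item[(c)] All first visits are arbitrarily long and the last segments have length at
least $n$. The switching instants differ.
\end{enumerate}
Furthermore:
\begin{enumerate}
\item[(d)] Let $\cP_i\ne\cP_j$ be minimal and violate Assumption~\ref{assep}. An SLS
with a single switch from $i$ to $j$ at $a<N$ has the same Markov parameters as an SLS
with minimal discrete states and a single switch at $a+1$.
\item[(e)] For $\sigma\ge3$, there is a sequence that is PE of order $\mu$ on $\cI$
for which the conclusion of Theorem~\ref{generic} fails for all generic discrete
states.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $j^L$ for $L$ consecutive instants with label $j$, and let $\Lambda$ be large.
For (a)--(c), take a minimal single-input/single-output quadruple with nonsingular
$A$, and pad it with zeros to obtain $\cP=(A,B,C,D)$ with $m$ inputs and $p$ outputs.
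For $L=n$, \eqref{vw} imposes $n-1$ conditions on each of $v$ and $w$. Choose nonzero
solutions. Observability gives $CA^{n-1}v\ne0$. Throughout, $t\ne0$ is small enough to
preserve minimality and nonsingularity.

(a) Use the sequence $1^\Lambda2^n3^\Lambda\cdots\sigma^\Lambda$, with $\cP_2=\cP$ and
with minimal discrete states having distinct $D_j$. Apply Lemma~\ref{lemdef} to the
second segment. The $n\times n$ Hankel matrix formed from the first entries of
$CA^sv$, $0\le s\le2n-2$, is anti-triangular with nonzero antidiagonal. Hence
$v,Av,\dots,A^{n-1}v$ is a basis, and $w^T(zI-A)^{-1}v$ is not identically zero. The
claim follows from
\[
\det(zI-A_t)=\det(zI-A)\big(1-t\,w^T(zI-A)^{-1}v\big).
\]

(b) Use $1^\Lambda2^n3^\Lambda2^\Lambda$ with $\cP_2=\cP$,
$\cP_3=V_t^{-1}\cdot\cP^t$, and a minimal $\cP_1$ with $D_1\ne D$. By
Lemma~\ref{lemdef}, the same Markov parameters arise from
$1^\Lambda3^{n+\Lambda}2^\Lambda$ with the discrete states $\cP_1$, $V_t\cdot\cP_2$,
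and $V_t\cdot\cP_3=\cP^t$. By \eqref{same},
$CA_t^n-CA^n=t\,CA^{n-1}vw^T\ne0$. Thus $CV_t\ne C$, and Assumption~\ref{assep} holds
for both systems.

(c) Keep $v$, but choose $w$ with $w^TA^{-1}B\ne0$. Put $\cP_1=\cP$ and
$\cP_2=(A+tvw^T,B,C,D)$. The kernel of $G_1$ consists of the vectors $(u,-A^{-1}Bu)$,
and $G_2$ does not annihilate all of them. So Assumption~\ref{assep} holds. Since
$CA_1^s=CA_2^s$ for $s\le n-1$, the sequences $1^\Lambda2^\Lambda1^n$ and
$1^\Lambda2^{\Lambda+n}$ give the same Markov parameters.

(d) Here $F_i=F_j$ and $G_i=VG_j$ for a nonsingular $V$. Apply \eqref{lyap} with
$T(k)=I_n$ for $k\le a$ and $T(k)=V$ for $k>a$. The quadruple at $a$ becomes $\cP_i$,
and the later ones become $V\cdot\cP_j$. If $V\cdot\cP_j=\cP_i$, then
$A_jV^{-1}=A_j$ and $C_jV^{-1}=C_j$. Observability would give $V=I_n$ and
$\cP_i=\cP_j$. The new system therefore switches at $a+1$.

(e) Use $1^{n+\mu}2^\mu3^{n+\mu}\cdots\sigma^{n+\mu}$. It is PE of order $\mu$ on
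$\cI$ by Lemma~\ref{lempe}(a). Since $(\mu-1)\max(m,p)<n$, the equations \eqref{vw}
for $\cP_2$ and $L=\mu$ have nonzero solutions. Lemma~\ref{lemdef} changes $A_2$ and
leaves $\varphi$ and $\cP_1$ unchanged. The only similarity fixing the minimal
quadruple $\cP_1$ is the identity, so the two systems are not equivalent.
\end{proof}

Part (b) also shows that genericity cannot be removed from Theorem~\ref{generic}, even
when the sequence is PE of arbitrarily high order.

\section{Example}\label{secex}

Let $n=\nu=2$, $(a_1,a_2,a_3)=(1,-1,0)$, and
\[
A_j=\begin{bmatrix}0&1\\ a_j&0\end{bmatrix},\qquad
B_j=\begin{bmatrix}0\\1\end{bmatrix},\qquad C_j=[1\;\;0],\qquad D_j=0.
\]
The first two discrete states have all poles on the unit circle and equal sums of
eigenvalue moduli. The third has both poles at zero. Only the state matrix switches.
The stability, unimodality, nonzero-pole, and switch detectability hypotheses of
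\cite{BTA} thus all fail.

Each discrete state is minimal, and $\ker G_j$ is spanned by $(-a_j,1,0)^T$. Hence
Assumptions~\ref{asmin} and \ref{assep} hold. The first two columns of $\cR(k)$ and
the first two rows of $\cO(k)$ form permutation matrices, so $r=3$ is admissible for
every switching sequence. In the given basis,
\[
Y(k)=\begin{bmatrix}0&1&0\\ 0&0&1\\ 1&a_{\varphi(k)}&0\\ 0&0&a_{\varphi(k+1)}\end{bmatrix},
\qquad \rho_j(k)=\frac{|a_{\varphi(k)}-a_j|}{\sqrt{1+a_j^2}}.
\]
Algorithm~1 therefore recovers every sequence whose first visits and last segment have
length at least three, for instance $1^3\,2^3\,1\,2\,1\,3^3\,2\,3\,1\,2^3$. In this
example the first two and last two labels do not affect the Markov parameters at all,
so length three is needed at both ends.

\section{Conclusions}\label{secconc}

Realization of an SLS from Markov parameters does not require a minimum dwell time.
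For minimal and separated discrete states, $n+1$ samples in each first visit and in
the last segment suffice, provided that $N\ge2n+1$. This length is optimal in the
worst case. For generic discrete states, uniqueness among models of the same size
follows from persistent excitation of the switching sequence of order
$\lceil n/\max(m,p)\rceil+1$, which is optimal for $\sigma\ge3$. We leave open whether
the latter setting admits an algorithm that is polynomial in $n$, $\sigma$, and $N$.
As in \cite{BTA}, estimating the Markov parameters from input-output data is a
separate problem.

\appendix
\section*{Appendix: Pseudo code for the algorithm}

\begin{center}
\small
\begin{tabular}{p{12cm}}
\hline
\textbf{Algorithm 1. One-pass SLS realization}\\
\hline
\textbf{Inputs:} $\tilde h(k,\ell)$, $n$, $\nu$, an admissible $r$, and $\tau\ge0$.\\
1: Compute $\hat\cP_1$ from \eqref{first}. Set $\hat\sigma=1$ and $\hat\varphi=1$ on
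$[1,\nu+1]$.\\
2: \textbf{for} $k=\nu+2,\dots,N-\nu$\\
\hspace{7mm} Form $\hat\cR(k)$ from $\hat\cP_{\hat\varphi(i)}$,
$\max(1,k-r)\le i<k$.\\
\hspace{7mm} Set $\hat Y(k)=\tilde Z(k)\diag(I_m,\hat\cR^\dag(k))$.\\
\hspace{7mm} Compute $\hat\rho_j(k)$ from \eqref{rho} for $1\le j\le\hat\sigma$.\\
\hspace{7mm} \textbf{if} $\min_j\hat\rho_j(k)\le\tau$, let $\hat\varphi(k)$ be a
minimizing index;\\
\hspace{7mm} \textbf{else} increase $\hat\sigma$ by one, compute
$\hat\cP_{\hat\sigma}$ from \eqref{new}, and set $\hat\varphi(k)=\hat\sigma$.\\
\hspace{3mm} \textbf{end for}\\
3: Set $\hat\varphi(k)=\hat\varphi(N-\nu)$ for $N-\nu<k\le N$.\\
\textbf{Outputs:} $\hat\sigma$, $\hat\varphi$, and
$\hat\cP_1,\dots,\hat\cP_{\hat\sigma}$ in a common basis.\\
\hline
\end{tabular}
\end{center}

\end{document}
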